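# An Exponential Sample-Complexity Gap between Recurrent and Memoryless Optimal Transport World Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The guarantees of discrete latent world models, such as Optimal Transport MDPs (OT-MDPs), assume a small local loss in total variation. We study how much data is needed to meet this assumption in a stochastic environment, without reconstructing states or sampling a state twice. The learner receives independent stationary transitions and a finite class $\mathcal H$ of models with $b$-bit latent states and at most $2^b$ actions. One candidate describes the rewards, the latent dynamics and the behaviour policy exactly. If the learner may return a recurrent encoder, $O(b^2\varepsilon^{-6}\log|\mathcal H|)$ transitions suffice for expected loss $\varepsilon$, whatever the number of real states. Our encoder stores $b$ bits and updates them by entropic optimal transport. If the encoder sees only the current state, as in OT-MDPs, the worst-case sample complexity with two candidates is $2^{\Theta(b/\varepsilon)}$, for small $\varepsilon$ and $b\ge2\log_2(1/\varepsilon)$. The gap extends to inexact classes: at a fixed small accuracy, the tolerable loss of the best candidate is $\Theta(1/b)$ with recurrence and $2^{-\Theta(b)}$ without it.

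## KEYWORDS

Reinforcement learning, Optimal transport, Representation learning, Sample complexity

## 1 INTRODUCTION

*Model-based reinforcement learning* replaces interaction with an environment by computation in a learned model. For large environments, this model is defined on a compact *latent space*, to which an encoder maps the real states. The model is useful to the extent that its imagined trajectories resemble encoded real ones.

The *local losses* measure this resemblance one step at a time. They bound the bisimulation distance between model and environment [7, 8], the error of model-based value expansion [22], and the risk of a policy update [6]. The OT-MDPs of Röpke et al. [22] minimise these losses over a discrete latent space without a decoder. All of these guarantees depend on training having made the losses small.

Whether training can do so is unclear. The transition loss involves the distribution of the next latent state given a real state, and a large environment shows each real state at most once. A spurious feature may then look like harmless noise while being determined by something the encoder has discarded.

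We determine when a small local loss can be learned from stationary transitions and a finite model class $\mathcal H$. Although the environment is fully observable, the answer depends on whether the encoder has memory. Let $\mathrm{OPT}$ be the loss of the best candidate, including its error on the behaviour policy. For $b$-bit latent states, at most $2^b$ actions and target loss $\varepsilon$, we prove the following worst-case bounds.

| Encoder | Bound | Transitions when $\mathrm{OPT}=0$ | Tolerable $\mathrm{OPT}$ |
|---|---|---|---|
| Recurrent | achievable | $O(b^2\varepsilon^{-6}\log\lvert\mathcal H\rvert)$ | $\Omega(\varepsilon^3/b)$ |
| Recurrent | unavoidable | $\Omega(b/\varepsilon)$ | $O(\varepsilon^2/b)$ |
| Memoryless | achievable | $2^{O(b/\varepsilon)}\log\lvert\mathcal H\rvert$ | $2^{-O(b/\varepsilon)}$ |
| Memoryless | unavoidable | $2^{\Omega(b/\varepsilon)}$ | $2^{-\Omega(b/\varepsilon)}$ |

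The impossibility results require $\varepsilon$ below an absolute constant, and the last row also requires $b\ge2\log_2(1/\varepsilon)$. That row applies to every learner with a memoryless output, so no choice of transport cost or discriminator avoids it.

These results are statistical and on-policy. Our algorithms enumerate candidates and latent states, and the two bounds for recurrent encoders differ by polynomial factors.

## 2 RELATED WORK

**Local losses.** Gelada et al. [13] introduced local losses and optimised them under a determinism assumption. Delgrange et al. [7, 8] treat stochastic environments. Their PAC scheme evaluates a fixed model through an upper bound on the transition loss, which remains positive for an exact model with stochastic latent transitions. The underlying difficulty is double sampling [2]. Freed et al. [12] give an objective whose global optima are bisimulations under realisability. Amortila et al. [1] obtain finite-sample guarantees for self-predictive models under decodable emissions and additional function-approximation conditions. We make no assumption on how the next real state is distributed within a latent class.

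**Selecting abstractions.** Modi et al. [20] show that exploration can be exponentially hard even if a large candidate set contains a bisimulation. Our exponential bound uses two candidates and one action. It hides a random function in the state space, as do the lower bounds for offline RL of Foster et al. [11] and Jia et al. [16]. Those bounds rely on a mismatch between behaviour and target policies, which is absent here. Our selection rules adapt minimum-distance estimation [10] and the pairwise partitions of Xie and Jiang [25]. Kiefer and Tang [17] study approximate partition refinement for explicitly given chains. We combine refinement with correlated sampling [15, 18] and an entropy increment argument [24]. Our lower bound also uses the self-correction idea of Blum et al. [3].

**Couplings and recurrence.** We use the bisimulation metric of Desharnais et al. [9]. Its interpretation through Markovian couplings is known [5], and Calo et al. [4] compute such couplings by entropic regularisation. We use an entropic coupling as the encoder itself, because it has the stability of the exponential mechanism [19]. Recurrent discrete models [14] and approximate information states [23] are usually motivated by partial observability. Our results give a statistical reason for recurrence under full observability.

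## 3 BACKGROUND

### 3.1 Markov Decision Processes

An MDP has finite state and action sets $\mathcal S,\mathcal A$, a transition function $\mathbf P$, and rewards $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$. None of our upper bounds depends on $|\mathcal S|$. We fix a behaviour policy $\pi$ and a stationary distribution $\xi$ of the chain it induces. A *stationary transition* $(s,a,r,s')$ has $s\sim\xi$, $a\sim\pi(s)$, $r=\mathcal R(s,a)$ and $s'\sim\mathbf P(s,a)$. In particular, $s'\sim\xi$.

### 3.2 Optimal Transport

Let $\rho$ be a pseudometric with values in $[0,1]$ on a finite set. The *Wasserstein distance* $\mathcal W_\rho(\mu,\nu)$ is the least expected value of $\rho$ over couplings of $\mu$ and $\nu$. Writing $\mu f=\mathbb E_\mu f$, Kantorovich duality states that

$$\mathcal W_\rho(\mu,\nu)=\max\{\mu f-\nu f:\ f\text{ is 1-Lipschitz with values in }[0,1]\}.\tag{1}$$

The discrete metric gives the total variation distance $\mathrm{TV}$, and $\mathcal W_\rho\le\mathrm{TV}$. Logarithms are natural unless indicated.

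### 3.3 Latent World Models

A *$b$-bit world model* $\mathsf M=(\phi,\bar\pi,\bar{\mathcal R},\bar{\mathbf P})$ has at most $2^b$ latent states, where $b\ge1$ is an integer. It consists of a map $\phi$ from real to latent states, a latent policy, a latent reward in $[0,1]$, and a latent transition function. Its local reward and transition losses are

$$L_{\mathcal R}=\mathbb E\,\big|\mathcal R(s,a)-\bar{\mathcal R}(\phi(s),a)\big|,\qquad L_{\mathbf P}=\mathbb E\,\mathrm{TV}\big(\phi_\sharp\mathbf P(s,a),\bar{\mathbf P}(\phi(s),a)\big),$$

where $\phi_\sharp$ denotes the pushforward. We also use the policy loss $L_\pi=\mathbb E\,\mathrm{TV}(\pi(s),\bar\pi(\phi(s)))$. It vanishes when the behaviour policy is the model's latent policy, as in [22].

## 4 LEARNING A MODEL FROM SINGLE TRANSITIONS

In this section, we define one loss for encoders with and without memory. We then determine the cost of learning without memory.

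### 4.1 Problem Formulation

Give each transition a *label* $\ell=(a,\tilde r)$, where $\tilde r$ is a fresh Bernoulli variable with mean $r$. A latent state $z$ predicts the label and the next latent state through the distribution

$$\bar Q(z)(a,\tilde r,z')=\bar\pi(a\mid z)\cdot\mathrm{Ber}\big(\tilde r;\bar{\mathcal R}(z,a)\big)\cdot\bar{\mathbf P}(z'\mid z,a).$$

Its real counterpart $Q_\phi(s)$ is the law of $(\ell,\phi(s'))$ given $s$.

A *recurrent encoder* draws $\bar s_0$ given $s_0$, and then draws $\bar s_{t+1}$ from a fixed kernel given $(\bar s_t,s_t,\ell_t,s_{t+1})$. It is *memoryless* if every $\bar s_t$ is drawn from one kernel given $s_t$ alone. Running $\pi$ from $s_0\sim\xi$, define the *local loss*

$$L=\sup_{T\ge1}\frac1T\sum_{t<T}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\ell_t,\bar s_{t+1}\mid s_t,\bar s_t),\ \bar Q(\bar s_t)\big).\tag{2}$$

The prediction must be correct given the real state, and the supremum allows the encoder no warm-up period. For a map $\phi$, Eq. (2) equals $\mathbb E\,\mathrm{TV}(Q_\phi(s),\bar Q(\phi(s)))$.

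**Lemma 4.1.** *At every $(s_t,\bar s_t)$, the policy, reward and transition errors, averaged over $a\sim\pi(s_t)$, sum to at most five times the distance in Eq. (2). For a memoryless encoder,*

$$L\le L_\pi+L_{\mathcal R}+L_{\mathbf P}\le5L.$$

*Proof.* Taking marginals does not increase total variation, which bounds the policy error. For two laws $\mu,\nu$ of a pair $(a,x)$, the triangle inequality gives $\mathbb E_{a\sim\mu}\mathrm{TV}(\mu(\cdot\mid a),\nu(\cdot\mid a))\le2\,\mathrm{TV}(\mu,\nu)$. Apply this with $x=\tilde r$ and with $x=\bar s_{t+1}$. For a memoryless encoder, these two variables are independent given $(s_t,a_t)$. Coupling the action and then each of them gives the left inequality. □

A *learner* receives $n$ independent stationary transitions and a finite class $\mathcal H$ of at least two $b$-bit world models. It outputs any finite latent model together with an encoder. Throughout, we assume $|\mathcal A|\le2^b$ and write

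$$\mathrm{OPT}=\min_{\mathsf M\in\mathcal H}L(\mathsf M),\qquad \eta=\mathrm{OPT}+2\sqrt{\frac{\log(2|\mathcal H|)}{n}}.$$

We denote a minimiser by $\mathsf M^*$ and its encoder by $\phi^*$. The expected loss $\mathbb E L$ of a learner averages over the data and the learner's randomness.

### 4.2 The Problem With Memoryless Encoders

A learner with a memoryless output must amplify $\eta$ exponentially in the worst case.

**Theorem 4.2.** *For every $\varepsilon\in(0,1]$, some learner returns a $b$-bit world model with a deterministic memoryless encoder and*

$$\mathbb E L\le\varepsilon+2^{7b/\varepsilon}\,\eta.$$

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le5\cdot10^{-6}$ and $b\ge2\log_2(1/\varepsilon)$. Consider any learner that returns a memoryless encoder, possibly stochastic and with any finite number of latent states. It has $\mathbb E L>\varepsilon$ on some instance with one action, two $b$-bit candidates, and*

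*(a) $\mathrm{OPT}=0$, whenever $n\le2^{cb/\varepsilon}$;*

*(b) $\mathrm{OPT}\le2^{-cb/\varepsilon}$, for any given $n$.*

*Both statements also hold if the data form one stationary trajectory.*

The proofs are in Appendices A and B. In the hard instance, bits travel along a noisy register until they determine a reward. To predict a bit that it stores, a memoryless encoder must also store that bit one step earlier. This forces it to store the whole register, including the newest bit. The two candidates disagree about that bit, and the disagreement reaches the reward with exponentially small probability.

Part (b) also shows that the local loss cannot be estimated with a sample size independent of $|\mathcal S|$. Such an estimate would let the learner pick the better candidate.

## 5 RECURRENT OPTIMAL TRANSPORT ENCODERS

Our main result replaces the exponential amplification by a polynomial one, without enlarging the latent space.

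**Theorem 5.1.** *In the setting of Section 4.1, for every $\varepsilon\in(0,1]$, Algorithm 1 returns the latent policy, reward and transition function of one candidate, together with a recurrent encoder on the same latent space, such that*

$$\mathbb E L\le\varepsilon+\frac{300\,b}{\varepsilon^2}\,\eta.$$

*In particular, if $\mathrm{OPT}=0$, then $O(b^2\varepsilon^{-6}\log|\mathcal H|)$ transitions give $\mathbb EL\le2\varepsilon$.*

We first select a candidate whose errors are small in a bisimulation metric. Its errors in total variation may still be large. We then remove them by changing the encoder.

### 5.1 Selecting a Model

Treat the latent spaces of the candidates as disjoint, and let $\mathcal Z$ be their union. Fix $\beta\in(0,1)$. Define $d$ on $\mathcal Z$, and $\rho$ on pairs of a label and a latent state, by

$$d(z,y)=\mathcal W_\rho\big(\bar Q(z),\bar Q(y)\big),\qquad
\rho\big((\ell,z),(\ell',y)\big)=\begin{cases}(1-\beta)\,d(z,y)&\text{if }\ell=\ell',\\1&\text{otherwise.}\end{cases}\tag{3}$$

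This is the fixed-point equation of a $(1-\beta)$-contraction on pseudometrics with values in $[0,1]$. It therefore has a unique solution, which does not depend on the data.

For $z,y$ belonging to different candidates, let $f_{z,y}$ attain Eq. (1) for $\bar Q(z)$ and $\bar Q(y)$. Choose these functions so that $f_{y,z}=1-f_{z,y}$.

Given two candidates $\mathsf M,\mathsf M'$, write $Z,Z'$ for the encodings of $s,s'$ by $\mathsf M$, and $Y,Y'$ for those by $\mathsf M'$. For $\mathsf M\ne\mathsf M'$, the *score* of $\mathsf M$ against $\mathsf M'$ is

$$\Gamma(\mathsf M,\mathsf M')=\mathbb E\big[\bar Q(Z)f_{Z,Y}-f_{Z,Y}(\ell,Z')\big].$$

Its empirical mean $\hat\Gamma$ needs only one successor per sampled state.

**Lemma 5.2.** *Let $\mathsf M$ minimise $\max_{\mathsf M'\ne\mathsf M}\hat\Gamma(\mathsf M,\mathsf M')$, and let $\phi$ be its encoder. Then*

$$\omega:=\mathbb E_{s\sim\xi}\,\mathcal W_\rho\big(Q_\phi(s),\bar Q(\phi(s))\big)$$

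*has expectation at most $5\eta/\beta$.*

*Proof.* Let $\alpha$ be the maximum of $|\hat\Gamma-\Gamma|$ over pairs of candidates. The summands lie in $[-1,1]$, so Hoeffding's maximal inequality gives $\mathbb E\alpha\le\sqrt{2\log(2|\mathcal H|^2)/n}$. Hence $\mathrm{OPT}+\mathbb E\alpha\le\eta$.

Conditioning on $s$ shows that $\Gamma(\mathsf M^*,\mathsf M')\le\mathrm{OPT}$ for every $\mathsf M'$. Suppose that $\mathsf M\ne\mathsf M^*$. The selection rule then gives $\Gamma(\mathsf M,\mathsf M^*)\le\mathrm{OPT}+2\alpha$. With $Y=\phi^*(s)$,

$$\begin{aligned}\Gamma(\mathsf M,\mathsf M^*)+\Gamma(\mathsf M^*,\mathsf M)&=\mathbb E\big[d(Z,Y)-f_{Z,Y}(\ell,Z')+f_{Z,Y}(\ell,Y')\big]\\&\ge\mathbb E\,d(Z,Y)-(1-\beta)\,\mathbb E\,d(Z',Y')\\&=\beta\,\mathbb E\,d(Z,Y),\end{aligned}$$

where the last step uses stationarity. Thus $\mathbb E\,d(Z,Y)\le2(\mathrm{OPT}+\alpha)/\beta$. This also holds trivially if $\mathsf M=\mathsf M^*$.

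Now apply the triangle inequality along $Q_\phi(s)$, $Q_{\phi^*}(s)$, $\bar Q(Y)$, $\bar Q(Z)$. Coupling the first two through the same real transition gives

$$\omega\le\mathbb E\,d(Z',Y')+\mathrm{OPT}+\mathbb E\,d(Z,Y)\le5(\mathrm{OPT}+\alpha)/\beta.\qquad\square$$

### 5.2 Transporting Real Transitions

The encoder converts an observed outcome into an outcome predicted by its own latent state. The observed outcome has only approximately the distribution we expect, so the conversion must be stable.

**Lemma 5.3.** *Let $\rho$ be a pseudometric with values in $[0,1]$ on a finite set $O$. For distributions $\mu,\nu$ on $O$ and $\tau>0$, there is a Markov kernel $K$ on $O$ such that, for every distribution $\mu'$ on $O$,*

$$\mathrm{TV}(\mu'K,\nu)\le\tfrac2\tau\,\mathcal W_\rho(\mu',\mu),\tag{4}$$

$$\mathbb E_{o\sim\mu',\,\bar o\sim K(o)}\,\rho(o,\bar o)\le\mathcal W_\rho(\mu,\nu)+\tau\log|O|+\big(1+\tfrac2\tau\big)\mathcal W_\rho(\mu',\mu).\tag{5}$$

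*Proof.* Among couplings of $\mu$ and $\nu$, minimise the expected value of $\rho$ plus $\tau$ times the mutual information. The minimiser has the form $u(o)v(\bar o)e^{-\rho(o,\bar o)/\tau}$ with $u,v\ge0$ [21, Chapter 4]. For every $o\in O$, including those outside the support of $\mu$, set

$$K(\bar o\mid o)=\frac{v(\bar o)e^{-\rho(o,\bar o)/\tau}}{\sum_xv(x)e^{-\rho(o,x)/\tau}}.$$

Then $\mu K=\nu$. Mutual information lies in $[0,\log|O|]$, so this coupling has expected cost at most $\mathcal W_\rho(\mu,\nu)+\tau\log|O|$. Both claims follow for $\mu'=\mu$.

The triangle inequality, applied to numerator and denominator, gives $K(\cdot\mid o)\ge e^{-2\rho(o,o')/\tau}K(\cdot\mid o')$. Therefore $\mathrm{TV}(K(o),K(o'))\le2\rho(o,o')/\tau$. It follows that $o\mapsto\mathbb E_{\bar o\sim K(o)}\rho(o,\bar o)$ is $(1+2/\tau)$-Lipschitz. Averaging these two bounds over an optimal coupling of $\mu'$ and $\mu$ proves the general case. □

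---

**Algorithm 1** Recurrent optimal transport encoder

**Input:** class $\mathcal H$, $n$ transitions, accuracy $\varepsilon$

**Output:** a latent model and a recurrent encoder

1. Set $\beta=\varepsilon/2$ and $\tau=\varepsilon/(6b)$.
2. Select $\mathsf M=(\phi,\bar\pi,\bar{\mathcal R},\bar{\mathbf P})$ as in Lemma 5.2. Let $O$ be the set of pairs of a label and a latent state of $\mathsf M$.
3. Return $(\bar\pi,\bar{\mathcal R},\bar{\mathbf P})$ with the encoder that starts at $\bar s_0=\phi(s_0)$ and updates as follows:
   - Take the kernel $K$ of Lemma 5.3 for $\mu=\bar Q(\phi(s_t))$ and $\nu=\bar Q(\bar s_t)$.
   - Observe $o_t=(\ell_t,\phi(s_{t+1}))$ and draw $\bar o_t=(\bar\ell,\bar z)\sim K(o_t)$.
   - If $\bar\ell=\ell_t$, set $\bar s_{t+1}=\bar z$. Otherwise *reset* to $\bar s_{t+1}=\phi(s_{t+1})$.

---

The kernel tends to copy features that affect future labels and to redraw the others from the model. Memory lets a redrawn feature persist and evolve as the model predicts.

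*Proof of Theorem 5.1.* Fix the selected model. Let $D_t=\mathbb E\,d(\phi(s_t),\bar s_t)$, and let $p_t$ be the probability of a reset at step $t$. On a reset, $\rho(o_t,\bar o_t)=1$ and the next distance is zero. Hence

$$\mathbb E\,\rho(o_t,\bar o_t)=p_t+(1-\beta)D_{t+1}.$$

Given $(s_t,\bar s_t)$, the outcome $o_t$ has law $\mu'=Q_\phi(s_t)$. Moreover, $s_t\sim\xi$ and $\log|O|\le(2b+1)\log2\le3b$. By Eq. (3), $\mathcal W_\rho(\mu,\nu)=d(\phi(s_t),\bar s_t)$. Eq. (5) therefore gives

$$p_t+(1-\beta)D_{t+1}\le D_t+3b\tau+(1+2/\tau)\,\omega.$$

Unless a reset occurs, $(\ell_t,\bar s_{t+1})=\bar o_t$. By Eq. (4), the $t$-th term of Eq. (2) is thus at most

$$p_t+2\omega/\tau\le D_t-D_{t+1}+\beta+3b\tau+(1+4/\tau)\,\omega.$$

The differences telescope, and $D_0=0\le D_T$. As $\tau\le1$, we obtain $L\le\beta+3b\tau+5\omega/\tau$. Lemma 5.2 now yields

$$\mathbb EL\le\varepsilon+\frac{25\,\eta}{\beta\tau}=\varepsilon+\frac{300\,b}{\varepsilon^2}\,\eta.\qquad\square$$

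### 5.3 Limits of Recurrence

The factor $b$ in Theorem 5.1 is necessary, and so is some power of $1/\varepsilon$.

**Theorem 5.4.** *Let $b\ge2$ and $0<\varepsilon\le1/200$. Every learner has $\mathbb EL>\varepsilon$ on some instance with a uniform behaviour policy, two $b$-bit candidates, and*

*(a) $\mathrm{OPT}=0$, whenever $n\le(b-1)/(200\varepsilon)$;*

*(b) $\mathrm{OPT}\le10^4\varepsilon^2/(b-1)$, for any given $n$.*

The policy error also cannot be dropped from $\mathrm{OPT}$, even if only rewards and transitions are of interest.

**Proposition 5.5.** *For every $n$ and every learner, there is an instance with two 2-bit candidates, one of which has $L_{\mathcal R}=L_{\mathbf P}=0$, such that the following holds. The expected sum of the output's reward and transition errors, averaged over $t=0,1$, is at least $1/32$.*

Both results are proved in Appendix C.

## 6 IMAGINED ROLLOUTS AND VALUE EXPANSION

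A bound in total variation covers all bounded functions of the latent trajectory at once. It therefore applies to critics trained after the model, with no smoothness assumption.

Fix a latent model and a recurrent encoder with loss $L$. The pairs $(s_t,\bar s_t)$ form a finite Markov chain. Let $\xi^+$ be the Cesàro limit of their laws, which is stationary and has first marginal $\xi$.

**Corollary 6.1.** *Given $(s_0,\bar s_0)$, compare the law of the encoded real rollout $(\ell_0,\bar s_1,\dots,\ell_{H-1},\bar s_H)$ under $\pi$ with that of the rollout imagined from $\bar s_0$ under $\bar\pi$. Their total variation distance, averaged over $\xi^+$, is at most $HL$.*

*Consequently, for any discount $\gamma\in[0,1)$ and latent critic $\bar V$ with values in $[0,1/(1-\gamma)]$, the expected real and imagined $H$-step value targets differ by at most $HL/(1-\gamma)$ in mean absolute value.*

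*Proof.* By Eq. (2), the mean one-step error under $\xi^+$ is at most $L$. Replace real steps by imagined ones, starting from the last. Each replacement costs the one-step error at a pair distributed as $\xi^+$, which proves the first claim. The targets are the two expectations of $\sum_{t<H}\gamma^t\tilde r_t+\gamma^H\bar V(\bar s_H)$, a quantity in $[0,1/(1-\gamma)]$. □

With Theorem 5.1, this gives a finite-sample guarantee for the value-expansion targets used in [22], when they evaluate the behaviour policy.

## 7 CONCLUSION

Given stationary data and a finite class containing an accurate model of the environment and the policy, a small local loss can be learned from polynomially many transitions. The construction uses optimal transport twice: dual potentials select the model, and an entropic coupling defines a recurrent encoder. Requiring a memoryless encoder raises the worst-case cost to $2^{\Theta(b/\varepsilon)}$ in the range of Theorem 4.3, already with two candidates. Open questions include the exact polynomial rate for recurrent encoders, an implementation that avoids enumerating latent states, and the coverage needed for search away from the behaviour policy.

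## A PROOF OF THEOREM 4.2

We use *correlated sampling* [15, 18]. For every finite set $X$, there is a random map $\chi$ from distributions on $X$ to $X$ such that $\chi(\mu)\sim\mu$ and, for all $\mu,\nu$,

$$\mathrm{TV}(\mu,\nu)\le\Pr[\chi(\mu)\ne\chi(\nu)]\le2\,\mathrm{TV}(\mu,\nu).\tag{6}$$

**Selection.** For any two candidates, with $Z,Y,Z'$ as in Section 5.1, let

$$G(\mathsf M,\mathsf M')=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\ell,Z'\mid Z,Y),\bar Q(Z)\big).$$

By convexity, $G(\mathsf M,\mathsf M')\le L(\mathsf M)$. Let $\hat G$ be the same quantity under the empirical law of $(Z,Y,\ell,Z')$. Let $\alpha$ be the largest total variation error of this empirical law over pairs of candidates. Since $G$ is the distance between the joint law and $\mathrm{Law}(Z,Y)\otimes\bar Q$, we have $|\hat G-G|\le2\alpha$.

Each joint law has at most $2^{4b+1}$ atoms. Cauchy–Schwarz and the bounded differences inequality give

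$$\mathbb E\alpha\le\big(4^b+\sqrt{\log|\mathcal H|}\big)/\sqrt n\le4^b\eta.$$

Select $\mathsf M$ minimising $\max_{\mathsf M'}\hat G(\mathsf M,\mathsf M')$. Then $G(\mathsf M,\mathsf M^*)\le\mathrm{OPT}+4\alpha$. From now on, fix the data, take $Z=\phi(s)$ and $Y=\phi^*(s)$, and put $\zeta=2\,\mathrm{OPT}+4\alpha$.

**Refinement.** Let $q_0$ be a constant map on $\mathcal Z$. Given $q_j$, let $g_j(z)$ be the image of $\bar Q(z)$ under $(\ell,z')\mapsto(\ell,q_j(z'))$. Using a fresh map $\chi_j$, set

$$q_{j+1}(z)=\big(q_j(z),\ \chi_j(g_j(z))\big).$$

Choose $J$ uniformly from $\{0,\dots,\lceil b/\varepsilon\rceil-1\}$ and output the encoder $q_J\circ\phi$.

Let $\hat\mu$ be the empirical law of $Z$. For each cell $C$ of $q_J$ in the latent space of $\mathsf M$, draw a representative $z_C\sim\hat\mu(\cdot\mid C)$, choosing arbitrarily if $\hat\mu(C)=0$. Give $C$ the policy and reward of $z_C$, and its transition law pushed forward by $q_J$. The prediction at $C$ is then $g_J(z_C)$.

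**Error propagation.** Let $\delta_j=\Pr[q_j(Z)\ne q_j(Y)]$, including the randomness of the maps. By stationarity, also $\delta_j=\Pr[q_j(Z')\ne q_j(Y')]$. Compare $g_j(Z)$ with $g_j(Y)$ through the laws of $(\ell,q_j(Z'))$ and $(\ell,q_j(Y'))$ given $(Z,Y)$. This gives

$$\mathbb E\,\mathrm{TV}(g_j(Z),g_j(Y))\le G(\mathsf M,\mathsf M^*)+\delta_j+\mathrm{OPT}\le\zeta+\delta_j.$$

By Eq. (6), $\delta_{j+1}\le\delta_j+2(\zeta+\delta_j)$. As $\delta_0=0$, we get $\zeta+\delta_j\le3^j\zeta$. Passing through $Q_{q_j\circ\phi^*}(s)$ and $g_j(Y)$ now yields

$$\mathbb E\,\mathrm{TV}\big(Q_{q_j\circ\phi}(s),g_j(Z)\big)\le\delta_j+\mathrm{OPT}+(\zeta+\delta_j)\le2\cdot3^j\zeta.\tag{7}$$

**Variation within cells.** Draw $Z_1\sim\hat\mu$, and draw $Z_2$ from $\hat\mu$ conditioned on the $q_j$-cell of $Z_1$. Let $\mathrm{Ent}$ denote entropy under $\hat\mu$ for fixed maps. By Eq. (6) and the inequality $1-p\le\log(1/p)$,

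$$\mathbb E\,\mathrm{TV}(g_j(Z_1),g_j(Z_2))\le\Pr[q_{j+1}(Z_1)\ne q_{j+1}(Z_2)]\le\mathbb E\big[\mathrm{Ent}(q_{j+1})-\mathrm{Ent}(q_j)\big].$$

The right side sums over $j$ to at most $b$, so its average over $J$ is at most $\varepsilon$. Replacing $\hat\mu$ by the true law of $Z$ costs at most $\alpha$. Thus $g_J(Z)$ is within $\varepsilon+\alpha$ of the prediction at its cell, in expectation.

Combining this with Eq. (7) and averaging over the data,

$$\mathbb EL\le\varepsilon+\mathbb E\alpha+2\cdot3^{b/\varepsilon}\,\mathbb E\zeta\le\varepsilon+10\cdot4^b\,3^{b/\varepsilon}\eta\le\varepsilon+2^{7b/\varepsilon}\eta.\qquad\square$$

## B PROOF OF THEOREM 4.3

### B.1 Indistinguishable Worlds

All our lower bounds use the following template. A state consists of a *core* and a *tag* $w=(i,\sigma)\in\{1,\dots,I\}\times U$, where $U$ is a finite cyclic group. The tag is redrawn uniformly and independently at every step.

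A *world* is a pair $(\theta,u)\in\{1,2\}\times U^I$. In this world, the core moves by a kernel $P_{\theta,h}$, where $h=u(w):=\sigma+u_i$ is the *hidden value*. The reward $\mathcal R_\theta$ depends on the core and the action. The policy depends only on the core and is the same in all worlds.

We require the average of $P_{\theta,h}$ over $h$ to be one kernel $P_0$ for both values of $\theta$. For every $u$, a uniform tag gives a uniform hidden value. So a stationary law of the core under $P_0$, with an independent uniform tag, is stationary in every world. We take this law as $\xi$ and put $\kappa=\Pr[\mathcal R_1(s,a)\ne\mathcal R_2(s,a)]$.

**Lemma B.1.** *Suppose that each possible output has a penalty of the form $\Lambda_{\theta,u}=\mathbb E_w\,\Lambda_\theta(w,u(w))$, with $\Lambda_\theta(w,h)\in[0,2]$. Suppose that, for every $I$ and every fixed output, the average of $\Lambda_{\theta,u}$ over worlds is at least $v>0$. If $n\kappa\le1/4$ and $I$ is large enough, then every learner has expected penalty at least $v/2$ in some world. This holds for independent transitions and for a stationary trajectory.*

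*Proof.* Draw the world uniformly. The likelihood of the data involves $u_i$ only for the at most $n$ indices that occur in source states. Given $\theta$ and the data, all other $u_i$ remain uniform. The conditional expected penalty of the output is therefore at least $\bar\Lambda_\theta-2n/I$, where $\bar\Lambda_\theta$ is its penalty averaged over a fresh uniform $u$.

If the source indices are distinct, their hidden values are independent and uniform given the tags. So, given $\theta$, the data law is within $n^2/I$ in total variation of the law generated by $P_0$ and $\mathcal R_\theta$. The latter two laws are within $n\kappa$ of each other. Hence the output laws for $\theta=1,2$ share mass at least $3/4-2n^2/I$.

Every output has $(\bar\Lambda_1+\bar\Lambda_2)/2\ge v$. The expected penalty is thus at least $(3/4-2n^2/I)v-2n/I$, which exceeds $v/2$ for large $I$. □

In each construction, the core has two registers. We call it *diagonal* if they agree. Candidate $\mathsf M_\theta$ discards the tag and the other register. It does not depend on $u$ and is exact in the worlds $(\theta,u)$.

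To obtain a statement for arbitrary $n$, we give every world the reward $\mathcal R_1$. Then $\kappa$ becomes zero, and $\mathrm{OPT}$ is at most $\mathbb E|\mathcal R_1-\mathcal R_2|$ for the original rewards. Our lower bounds on penalties use rewards only at diagonal cores, so this change does not affect them.

### B.2 The Instance

Set $m=\lfloor1/(2\cdot10^5\varepsilon)\rfloor\ge1$, $k=\lfloor b/4\rfloor\ge8$ and $U=\{0,1\}$. There is one action. A core $(t,x^1,x^2)$ has a phase $t$ that cycles through $1,\dots,m,\mathsf S,\mathsf C,\mathsf R$. Each register holds a $k$-bit string, except in phase $\mathsf C$, where it holds a pair of such strings. The steps out of each phase are as follows.

- **Wait** ($t=1,\dots,m$). With probability $1/2$, keep both registers. Otherwise overwrite both with the same uniform string.
- **Split** ($\mathsf S$). Draw one uniform string $v$, and replace each register $x$ by $(x\oplus v,v)$.
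- **Choose** ($\mathsf C$). Use one fair coin to keep either the first or the second component in both registers.
- **Read** ($\mathsf R$). The reward is the first bit of $x^\theta$. Each register drops its first bit and appends a new one. Register $\theta$ appends a fair bit. The other register appends the same bit with probability $1/2$, and appends $h$ otherwise.

All other rewards are zero. Averaged over $h$, the appended bits are $00,11,01,10$ with probabilities $\frac38,\frac38,\frac18,\frac18$ for both values of $\theta$, so the template applies.

The phase and register $\theta$ determine the reward and their own next distribution. Hence $\mathsf M_\theta$ is exact. It has at most $(m+3)4^k\le\varepsilon^{-1}2^{b/2}\le2^b$ latent states.

A position in the register passes through $km$ waiting steps between being appended and being read. An overwrite at any of them makes the two registers agree at that position, and later steps preserve this agreement. Therefore

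$$\mathbb E|\mathcal R_1-\mathcal R_2|=\kappa\le2^{-km}.\tag{8}$$

Conditionally on each phase, the stationary core law dominates $3/8$ times the uniform law on diagonal cores. Indeed, it dominates half of that law after a waiting step. Splitting and choosing preserve this bound, and reading loses a factor $3/4$.

### B.3 A Small Loss Forces Decoding

Fix a memoryless encoder, a latent reward $\hat{\mathcal R}$ and a latent transition function $\hat{\mathbf P}$. We use the following notation.

- $\psi_t(x)$ is the law of the latent state at the core $(t,x,x)$ with a uniform tag.
- $F$ is the true law of the next latent state from the state under consideration. The transition error at latent state $z$ is $\mathrm{TV}(F,\hat{\mathbf P}(z))$.
- $\delta_t$ is the mean sum of the reward and transition errors at a uniform diagonal core of phase $t$. The mean includes the tag, the latent state, $\theta$ and $h$. We put $\delta=\sum_t\delta_t$.
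- For $t\ne\mathsf C$, $e_t(j)$ is the least error probability in decoding the prefix $x_{\le j}$ of a uniform string $x$ from $z\sim\psi_t(x)$. Decoders may be randomised, although an optimal one can be taken deterministic.

**Lemma B.2.** *Every such output has $\delta>10^{-3}$.*

*Proof.* We move decoders backwards around the cycle.

*Step 1: waiting.* Let $t\le m$, and identify phase $m+1$ with $\mathsf S$. Here $F=\frac12\psi_{t+1}(x)+\frac12\bar\psi$, where $\bar\psi$ does not depend on $x$. For each $z$, choose a distribution $\nu_z$ minimising $\mathrm{TV}(\frac12\nu_z+\frac12\bar\psi,\hat{\mathbf P}(z))$. The triangle inequality gives

$$\mathrm{TV}(\nu_z,\psi_{t+1}(x))\le4\,\mathrm{TV}(F,\hat{\mathbf P}(z)).$$

Applying the next phase's decoder to a sample from $\nu_z$ shows that

$$e_t(j)\le e_{t+1}(j)+4\delta_t.\tag{9}$$

*Step 2: self-correction.* We claim that

$$e_{\mathsf R}(j)\le\tfrac1{16}\quad\Longrightarrow\quad e_{\mathsf S}(j)\le16\delta_{\mathsf C}+4\delta_{\mathsf S}.\tag{10}$$

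Let $p(x)$ be the error probability of an optimal phase-$\mathsf R$ decoder at $x$. At a diagonal phase-$\mathsf C$ core holding $(x,y)$, we have $F=\frac12(\psi_{\mathsf R}(x)+\psi_{\mathsf R}(y))$. The image of $\hat{\mathbf P}(z)$ under the decoder is therefore within

$$\mathrm{TV}(F,\hat{\mathbf P}(z))+\tfrac12\big(p(x)+p(y)\big)$$

of the equal mixture of the point masses at $x_{\le j}$ and $y_{\le j}$.

Distinct mixtures of this form are at least $1/2$ apart, and each determines $x_{\le j}\oplus y_{\le j}$. Define a phase-$\mathsf C$ decoder for this sum by taking a nearest mixture. It errs only if the displayed quantity is at least $1/4$.

Now start from a diagonal phase-$\mathsf S$ core holding a fixed string $x$. Both components of the next pair $(x\oplus v,v)$ are uniform, and their sum is $x$. Let $g(x)$ be the mean phase-$\mathsf C$ transition error over these pairs, so that $\mathbb E_xg(x)\le\delta_{\mathsf C}$. By Markov's inequality, the phase-$\mathsf C$ decoder misses $x_{\le j}$ with probability at most $4e_{\mathsf R}(j)+4g(x)\le\frac14+4g(x)$.

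In phase $\mathsf S$, output the most likely value of that decoder under $\hat{\mathbf P}(z)$. This is correct unless $4g(x)+\mathrm{TV}(F,\hat{\mathbf P}(z))\ge1/4$. A second use of Markov's inequality proves Eq. (10).

*Step 3: reading.* For $j<k$, we claim that

$$e_{\mathsf R}(j+1)\le3e_1(j)+4\delta_{\mathsf R}.\tag{11}$$

Write $x=(x_1,y)$. Rounding $\hat{\mathcal R}(z)$ recovers $x_1$, except with probability at most twice the mean reward error.

The average $\bar F$ of $F$ over $\theta$ and $h$ gives weight $3/8$ to each of $\psi_1(y0)$ and $\psi_1(y1)$. Let $p'(y)$ be the error of an optimal phase-1 decoder for $j$ bits, averaged over these two laws. Its most likely value under $\hat{\mathbf P}(z)$ is $y_{\le j}$ unless

$$\tfrac34p'(y)+\mathrm{TV}(\bar F,\hat{\mathbf P}(z))\ge\tfrac14.$$

By convexity and Markov's inequality, this has probability at most $3e_1(j)$ plus four times the mean transition error. Adding the two failure probabilities proves Eq. (11).

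*Step 4: the newest bit.* At a diagonal phase-$\mathsf R$ core holding $(x_1,y)$, let $\psi_{ff'}$ be the law of the next latent state when the appended bits are $f,f'$. With $\bar h=1-h$, the four possible true laws are

$$F_{1,h}=\tfrac12\psi_{hh}+\tfrac14\psi_{\bar h\bar h}+\tfrac14\psi_{\bar hh},\qquad F_{2,h}=\tfrac12\psi_{hh}+\tfrac14\psi_{\bar h\bar h}+\tfrac14\psi_{h\bar h}.$$

Consequently,

$$F_{1,0}-F_{1,1}+F_{2,0}-F_{2,1}=\tfrac12(\psi_{00}-\psi_{11}).$$

For every $z$, it follows that $\mathrm{TV}(\psi_{00},\psi_{11})\le2\sum_{\theta,h}\mathrm{TV}(F_{\theta,h},\hat{\mathbf P}(z))$. The right side has mean at most $8\delta_{\mathsf R}$. A decoder for all $k$ bits must distinguish the equally likely strings $y0$ and $y1$, so

$$e_1(k)\ge\tfrac12(1-8\delta_{\mathsf R}).\tag{12}$$

*Step 5: induction.* Suppose that $\delta\le10^{-3}$. We have $e_{\mathsf R}(0)=0$. If $e_{\mathsf R}(j)\le1/16$, then Eqs. (9) and (10) give $e_1(j)\le16\delta$. For $j<k$, Eq. (11) then gives $e_{\mathsf R}(j+1)\le52\delta<1/16$. By induction, $e_1(k)\le16\delta\le0.016$. Eq. (12) gives $e_1(k)\ge0.496$, a contradiction. □

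### B.4 Completing the Proof

Take $L_{\mathcal R}+L_{\mathbf P}$ as the penalty, which has the form required by Lemma B.1. By the domination bound of Section B.2 and Lemma B.2, its average over worlds is at least

$$\frac{3\delta}{8(m+3)}>\frac{3}{32000\,m}.$$

If $n\kappa\le1/4$, Lemmas B.1 and 4.1 give a world in which $\mathbb EL\ge3/(320000\,m)>\varepsilon$.

By Eq. (8), this covers all $n\le2^{km-2}$ with $\mathrm{OPT}=0$. With the common reward $\mathcal R_1$, it covers every $n$ with $\mathrm{OPT}\le2^{-km}$. Finally, $km-2\ge cb/\varepsilon$ for an absolute constant $c>0$. □

## C PROOFS OF THEOREM 5.4 AND PROPOSITION 5.5

*Proof of Theorem 5.4.* We use the template of Section B.1. Put $k=b-1$ and $\lambda=200\varepsilon$. The cores are a start state and the pairs $(x^1,x^2)$ of $k$-bit strings. The policy is uniform on the actions $\{1,\dots,k\}$. At a pair, action $a$ gives reward $\lambda x^\theta_a$ and leads to the start state, where the reward is zero.

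Identify the hidden values with pairs $(j,f)\in\{1,\dots,k\}\times\{0,1\}$. From the start state, register $\theta$ is drawn uniformly. The other register copies it, except that with probability $\lambda$ its $j$-th bit is overwritten by $f$. Averaged over $f$, this law does not depend on $\theta$. The exact candidate $\mathsf M_\theta$ has $2^k+1\le2^b$ latent states, and

$$\kappa=\frac{\lambda}{4k},\qquad\mathbb E|\mathcal R_1-\mathcal R_2|=\frac{\lambda^2}{4k}.$$

Let the penalty be the expected transition error at $t=0$ plus the expected reward error at $t=1$, given that the initial core is the start state. It depends on $u$ only through the initial hidden value, as Lemma B.1 requires.

Fix an output, the initial tag, $\bar s_0$ and $a_0$. Let $\psi^j_{ff'}$ be the law of $\bar s_1$ when the registers have bits $f,f'$ at position $j$ and the same uniform bits elsewhere. Let $\Delta$ be the mean of $\mathrm{TV}(\psi^j_{00},\psi^j_{11})$ over $j$. The true laws $F_{\theta,j,f}$ of $\bar s_1$ satisfy

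$$F_{1,j,0}-F_{1,j,1}+F_{2,j,0}-F_{2,j,1}=\lambda(\psi^j_{00}-\psi^j_{11}).$$

The model makes the same prediction in all four cases, so its mean transition error is at least $\lambda\Delta/4$.

Averaged over hidden values, the law of the next core dominates half the uniform law on diagonal pairs. Under that uniform law and action $j$, any latent reward has mean error at least $\frac\lambda2\big(1-\mathrm{TV}(\psi^j_{00},\psi^j_{11})\big)$. The mean reward error is thus at least $\lambda(1-\Delta)/4$, and the average penalty is at least $\lambda/4$.

If $n\kappa\le1/4$, Lemma B.1 gives expected penalty at least $\lambda/8$ in some world. The start state has probability $1/2$. So the reward and transition errors, averaged over $t=0,1$, have expected sum at least $\lambda/32$. By Lemma 4.1, $\mathbb EL\ge\lambda/160>\varepsilon$.

The condition $n\kappa\le1/4$ reads $n\le k/\lambda$, which proves (a). With a common reward, $\mathrm{OPT}\le\lambda^2/(4k)=10^4\varepsilon^2/(b-1)$, which proves (b). □

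*Proof of Proposition 5.5.* Use the same dynamics with $k=1$ and $\lambda=1$, and with actions $\{0,1\}$. The policy plays $1$ at diagonal pairs and $0$ elsewhere. The reward at a pair is $a\,x^\theta$. Candidate $\mathsf M_\theta$, with any latent policy, has $L_{\mathcal R}=L_{\mathbf P}=0$ in the worlds $(\theta,u)$.

The two reward functions agree on every action played, so $\kappa=0$. The preceding bound on the penalty used rewards only at diagonal pairs, where they are unchanged. It therefore gives the value $1/32$ for every $n$. □
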